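# The Approximation Threshold of Nominal and Randomized Robust Price Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the optimal revenue can a polynomial-time algorithm guarantee when many products are priced under log-log or semi-log demand? We answer this question when each product has its own price list or price interval, and the other prices can change its demand by a factor of at most $e^\kappa$. For every fixed $\kappa$, the answer is the integrality ratio $\rho$ of an explicit semidefinite relaxation. Every ratio below $\rho$ is attained by a randomized polynomial-time algorithm, and every ratio above $\rho$ is Unique-Games-hard. The threshold is the same for nominal pricing and for randomized robust pricing with a polytope of demand parameters. For substitute products we show that $\rho=(2+o(1))\ln\kappa/\kappa$ as $\kappa\to\infty$. When complements are also allowed, $\rho=\Theta(\kappa^2e^{-\kappa/2})$. In both cases $\rho=1-\Theta(\kappa^2)$ as $\kappa\to0$.

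## 1. Introduction

Log-log and semi-log regressions are standard descriptions of demand in a retail category. They are easy to estimate, but they lead to difficult pricing problems. A discount on one product multiplies the demand of the others, and the resulting revenue function need not be concave or supermodular.

Uncertainty in the estimates adds a second difficulty. Guan and Mišić (2023) address it with *randomized robust price optimization* (RRPO), in which the firm picks a distribution over price vectors with the best worst-case expected revenue. They report large gains over deterministic robust prices. Their method repeatedly solves the nominal pricing problem as a mixed-integer exponential cone program, and their experiments have up to 20 products. This leaves open what can be guaranteed efficiently when the number of products is large, even if demand is known.

We settle this question in terms of one parameter, the *exposure* $\kappa$. It bounds the change in a product's log-demand that all other prices together can cause. Throughout, the feasible price set is a Cartesian product, own-price effects are nonpositive, and the uncertainty set is a polytope. Our contributions are the following.

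1. **An exact threshold.** We give a semidefinite relaxation of nominal pricing. For every fixed $\kappa$, its integrality ratio $\rho$ can be approached in randomized polynomial time, for both nominal pricing and RRPO. Exceeding it is Unique-Games-hard (Theorem 1). The algorithm handles price intervals as well as finite price lists.

2. **Sharp asymptotics for substitutes.** When cross-price effects are nonnegative, $\rho=(2+o(1))\ln\kappa/\kappa$ as $\kappa\to\infty$ (Theorem 2). The constant 2 comes from a new rounding scheme that correlates the products' promotions.

3. **Complements and weak interactions.** With cross-price effects of both signs, $\rho$ is of order $\kappa^2e^{-\kappa/2}$ for large $\kappa$ (Theorem 3). Substitutability is therefore worth an exponential factor. For small $\kappa$, the loss $1-\rho$ is of order $\kappa^2$ under either sign condition (Theorem 4).

Section 2 discusses earlier work and Section 3 sets up the problems. Section 4 identifies the threshold, Section 5 evaluates it, and Section 6 concludes. All proofs are in the electronic companion that follows the references.

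## 2. Literature review

Our results draw on three lines of work.

**Multi-product pricing with cross-price effects.** Ito and Fujimaki (2016) and Cohen et al. (2021) give efficient algorithms for substitutes whose cross-price effects enter demand additively. For the multiplicative models studied here, Guan and Mišić (2023) give exact mixed-integer formulations for finite price sets, and a discretization bound for convex ones. Schaller and Boyd (2025) study local methods for constrained profit maximization under log-log demand. Neither paper gives a polynomial-time approximation ratio. Aggarwal et al. (2026) show that a related advertising objective, with no bound on total interaction, is as hard as maximum independent set. We know of no earlier matching upper and lower bounds for nominal or randomized robust pricing in either model.

**Randomization in robust optimization.** Delage et al. (2019) study when a random decision reduces risk, and Wang et al. (2024) study this question for assortments. Chen et al. (2017) and Kawase and Sumita (2019) show that approximation algorithms for nominal problems yield randomized robust strategies. Our passage from nominal pricing to RRPO follows their principle.

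**Semidefinite relaxations.** Raghavendra (2008) and Raghavendra and Steurer (2009) show that a basic semidefinite program is optimal for constraint satisfaction with bounded arity and alphabet, under the Unique Games Conjecture of Khot (2002). Pricing is not directly of this form, since one product's revenue can depend on every price. We reduce it to that form, in both directions, and then apply their theorems. The reduction uses a conjugate representation suggested by the log-sum-exp biconjugate of Guan and Mišić (2023).

These general theorems do not give the value of the threshold. The closest quantitative results concern hard conflicts in graphs of degree $d$. Building on Karger et al. (1998), Halperin (2002) obtains the ratio $\Omega(\ln d/(d\ln\ln d))$ for independent set, and Cheung et al. (2015) extend his method to auctions. Austrin et al. (2011) prove Unique-Games-hardness at $O(\ln^2d/d)$. Our bad instance for substitutes borrows their use of a weakly negatively correlated cube. Rounding that depends on a variable's bias appears in Lewin et al. (2002). Theorem 3 uses an inequality of Nesterov (1998), and ideas developed for conjunctions by Charikar et al. (2009) and Austrin and Mossel (2009).

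## 3. Problem definition

### 3.1. Nominal price optimization

There are $I$ products and $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_I$. Each $\mathcal P_i$ is a finite set or a closed interval of positive numbers, with smallest element $p_i^-$ and largest element $p_i^+>p_i^-$. Let $\phi(p)=\ln p$ in the log-log model and $\phi(p)=p$ in the semi-log model. For parameters $\mathbf u=(\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\gamma)$ with $\boldsymbol\beta\ge0$, revenue is
$$
R(\mathbf p,\mathbf u)=\sum_{i=1}^I p_i\exp\Big(\alpha_i-\beta_i\phi(p_i)+\sum_{j\ne i}\gamma_{ij}\phi(p_j)\Big).
$$
The nominal problem is $Z_{\rm N}=\max_{\mathbf p\in\mathcal P}R(\mathbf p,\mathbf u)$. We say that the exposure is at most $\kappa$ if
$$
\sum_{j\neq i}|\gamma_{ij}|\,\big(\phi(p_j^+)-\phi(p_j^-)\big)\le\kappa\qquad\text{for every } i.
$$
This condition does not limit $I$, the own-price effects, or the number of products that affect a given product.

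A *class* of instances is specified by three choices:

- the demand model, log-log or semi-log;
- a bound $\kappa>0$ on the exposure;
- a sign condition, either *substitutes* ($\boldsymbol\gamma\ge0$) or *arbitrary signs*.

### 3.2. Randomized robust price optimization

An RRPO instance in a class has a nonempty uncertainty set $\mathcal U$, all of whose points satisfy the conditions of the class. We assume that $\mathcal U$ is a polytope given by rational inequalities, or a coordinate projection of one. The problem is
$$
Z_{\rm RR}=\max_F\min_{\mathbf u\in\mathcal U}\ \mathbb E_{\mathbf p\sim F}\,R(\mathbf p,\mathbf u),
$$
where $F$ ranges over distributions on $\mathcal P$. A singleton $\mathcal U$ gives the nominal problem.

Inputs are rational. Logarithms of revenues and other real quantities are computed to polynomially many digits, and constructed instances are rounded to rational data. These errors can be made arbitrarily small and are absorbed in $\varepsilon$ below.

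### 3.3. A normal form

Define the discount depth
$$
z_j(p)=\frac{\phi(p_j^+)-\phi(p)}{\phi(p_j^+)-\phi(p_j^-)}\in[0,1].
$$
For fixed $\mathbf u$, separating positive and negative cross-price effects gives
$$
R(\mathbf p)=\sum_i f_i(p_i)e^{-A_i(\mathbf p)},\qquad A_i(\mathbf p)=\sum_{j\ne i}h_{ij}(p_j),\qquad h_{ij}=a_{ij}z_j+c_{ij}(1-z_j). \tag{1}
$$
The *own revenue* $f_i(p)$ is a positive multiple of $pe^{-\beta_i\phi(p)}$. The coefficients satisfy $a_{ij},c_{ij}\ge0$ and $\kappa_i:=\sum_j(a_{ij}+c_{ij})\le\kappa$. For substitutes, all $c_{ij}$ are zero. Conversely, any such data define an instance of the class.

Let $w_i=\max f_i$ and $W=\sum_iw_i$. We call a maximizer of $f_i$ an *own-best price*. Charging own-best prices shows that
$$
e^{-\kappa}W\le Z_{\rm N}\le W. \tag{2}
$$

## 4. The approximation threshold

### 4.1. A semidefinite relaxation

For $s\in[0,1]$, let $G(s,\theta)=s(1-\ln s-\theta)$, with $G(0,\theta)=0$. Then
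$$
e^{-\theta}=\max_{s\in[0,1]}G(s,\theta)\qquad(\theta\ge0).
$$
Hence $Z_{\rm N}$ is the maximum of $\sum_if_i(p_i)G(s_i,A_i(\mathbf p))$ over $\mathbf p$ and $\mathbf s$. Since $G$ is affine in $\theta$, this objective has only pairwise interactions between the *labels* $(p_i,s_i)$.

Give each product a finite set of labels $\ell=(p_\ell,s_\ell)\in\mathcal P_i\times[0,1]$. A *vector solution* consists of a unit vector $v_0$ and vectors $v_{i\ell}$ satisfying
$$
\sum_\ell v_{i\ell}=v_0,\qquad \langle v_{i\ell},v_{i\ell'}\rangle=0\ \ (\ell\ne\ell'),\qquad \langle v_{i\ell},v_{j\ell'}\rangle\ge0\ \ \text{if }a_{ij}+c_{ij}>0. \tag{3}
$$
The numbers $b_{i\ell}=\|v_{i\ell}\|^2=\langle v_{i\ell},v_0\rangle$ form a distribution on the labels of $i$. For $b_{i\ell}>0$, put
$$
\bar A_{i\ell}=\frac1{b_{i\ell}}\sum_{j\ne i}\sum_{\ell'}h_{ij}(p_{\ell'})\langle v_{i\ell},v_{j\ell'}\rangle\in[0,\kappa_i].
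$$
The value of the solution is
$$
V=\sum_{i,\ell}b_{i\ell}f_i(p_\ell)\,G(s_\ell,\bar A_{i\ell})\ \le\ \sum_{i,\ell}b_{i\ell}f_i(p_\ell)e^{-\bar A_{i\ell}}. \tag{4}
$$
For fixed label sets, $V$ is linear in the inner products, so maximizing it is a semidefinite program. Let $Z_{\rm SDP}\ge Z_{\rm N}$ be the supremum of $V$ over all finite label sets and vector solutions. The *integrality ratio* of a class is
$$
\rho=\inf Z_{\rm N}/Z_{\rm SDP},
$$
taken over all data (1) in the class, with any number of products.

### 4.2. Optimality of the relaxation

**Theorem 1.** *Fix a class, with integrality ratio $\rho$, and fix $\varepsilon>0$.*

*(a) There is a randomized polynomial-time algorithm that, given an RRPO instance in the class, returns a finitely supported distribution $F$ such that, with probability at least $2/3$,*
$$
\min_{\mathbf u\in\mathcal U}\mathbb E_{\mathbf p\sim F}R(\mathbf p,\mathbf u)\ge(\rho-\varepsilon)Z_{\rm RR}.
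$$
*For a nominal instance it returns a single price vector.*

*(b) If $\rho+\varepsilon\le 1$, it is Unique-Games-hard to approximate the optimal value within the ratio $\rho+\varepsilon$, even for nominal instances in the class with finite price sets.*

Three comments are in order. First, a recent preprint (OpenAI 2026) gives a proof of the Unique Games Conjecture. With that result, part (b) is NP-hardness, and part (a) is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. None of our proofs depends on the preprint.

Second, the running time is polynomial for fixed $\kappa$ and $\varepsilon$, but its dependence on them is very large. The theorem locates the limit of efficient computation and is not a practical solver.

Third, robustness does not lower the threshold, but this relies on randomized prices.

**Example 1.** Take two log-log substitutes with $\mathcal P_i=[1,e]$, $\beta_i=1+\kappa$ and $\gamma_{12}=\gamma_{21}=\kappa$. Let $\boldsymbol\alpha=(\tau,-\tau)$, with uncertain $\tau\in[-\kappa,\kappa]$. Revenue is $2\cosh(\tau+\kappa\ln(p_2/p_1))$, so every price vector has worst-case revenue 2. An even mixture of $(1,e)$ and $(e,1)$ guarantees $2\cosh\kappa$. No single price vector therefore secures more than $2e^{-\kappa}Z_{\rm RR}$. $\square$

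## 5. The size of the threshold

The results of this section are unconditional, and each holds for both demand models.

### 5.1. Substitutes

**Theorem 2.** *For substitutes, as $\kappa\to\infty$,*
$$
\rho=(2+o(1))\,\frac{\ln\kappa}{\kappa}.
$$

A simple policy gives a first bound. For $\kappa\geq1$, promote each product to its own-best price independently with probability $1/\kappa$, and otherwise charge its highest price. This earns at least $W/(e\kappa)$. Algorithm 1 gains a logarithmic factor by correlating the promotions.

**Algorithm 1** (rounding a vector solution for substitutes and large $\kappa$).

1. Set $L=\ln\kappa$ and $t=\sqrt{2(L-L^{3/4})}$. Call a label $\ell$ of product $i$ *good* if $z_i(p_\ell)>L^{-2}$ and $\bar A_{i\ell}\le L$.
2. Let $v_i$ be the sum of $v_{i\ell}$ over good labels, and let $b_i=\|v_i\|^2$. If $b_i=0$, charge $p_i^+$. Otherwise set
$$
x_i=t\sqrt{b_i},\qquad q_i=t\,v_i/\sqrt{b_i}-v_0.
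$$
3. Draw a standard Gaussian vector $g$ and set
$$
\lambda_i=\kappa^{-1}\exp\big(x_i+\langle g,q_i\rangle-\|q_i\|^2/2\big).
$$
4. Independently given $g$, charge an own-best price with probability $\pi_i=\min\{1,\lambda_i\}$, and charge $p_i^+$ otherwise.

The important step is the subtraction of $v_0$. Ignore the truncation in step 4, and suppose $v_j$ is orthogonal to $v_i$. Given that $i$ is promoted, $j$ is then promoted with probability $e^{1-x_i}/\kappa$, whatever the value of $x_j$. The analysis thus reduces to the one-variable inequality $\exp(x-e^{1-x})\ge x^2$. Equality holds at $x=1$, where $b_i\approx1/(2\ln\kappa)$, and the matching bad instance has this density.

### 5.2. Substitutes and complements

**Theorem 3.** *For arbitrary signs and $\kappa\ge4$,*
$$
\frac{1}{64\pi}\,\kappa^2e^{-\kappa/2}\le\rho\le2\kappa^2e^{-\kappa/2}.
$$

With substitutes, a product's highest price helps every other product, so the firm can promote a few products at a time. With both signs, no price has this property.

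### 5.3. Weak cross-price effects

**Theorem 4.** *Under either sign condition, $\rho=1-\Theta(\kappa^2)$ as $\kappa\to0$. Moreover, $\rho<1$ for every $\kappa>0$.*

The lower bound is attained by pricing each product separately, after charging it for its first-order effect on the others. With Theorem 1, the last assertion makes a polynomial-time approximation scheme Unique-Games-hard at every positive exposure.

## 6. Conclusions

For log-log and semi-log demand with bounded exposure and product-wise price sets, one semidefinite relaxation determines the approximability of both nominal and randomized robust pricing. The threshold loses only a second-order term when interactions are weak. When they are strong, it decays like $2\ln\kappa/\kappa$ for substitutes and exponentially for arbitrary signs.

Two questions remain. We have no closed form for $\rho$ at a given moderate $\kappa$, and the error term in our proof of Theorem 2 decays slowly. We also do not treat rules that couple prices, such as a limit on the number of promoted products.

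---

# Electronic companion

## EC.1. Omitted proofs

Both $Z_{\rm N}$ and $Z_{\rm SDP}$ are continuous in the functions $f_i$ in the uniform norm. Allowing limits of own revenues therefore does not change $\rho$. In particular, we may use products with $w_i=0$. We may also use two-price products with $f_i(p_i^+)=0$, obtained as $\beta_i\to\infty$. In both models, a suitable $\beta_i>0$ makes the own revenue of a two-price product constant.

### EC.1.1. Proof of Theorem 1

We first state the results on constraint satisfaction that we use. A *template* consists of finitely many types $\sigma$, a finite label set $D_\sigma$ for each, and finitely many real payoff functions. Each payoff is defined on some $D_\sigma$, or on $D_\sigma\times D_\tau$ with $\sigma\ne\tau$.

An instance $K$ of a template has typed variables and weighted constraints of total weight 1. Each constraint applies a payoff to variables of the appropriate types. Let $\mathrm{opt}(K)$ be the best value of a labeling. Let $\mathrm{sdp}(K)$ be the value of the basic relaxation. It uses vectors as in (3), with nonnegativity for variables that share a constraint, and treats inner products as label probabilities.

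**Theorem EC.1** (Raghavendra 2008; Raghavendra and Steurer 2009). *Fix a template and $\eta>0$.*

*(a) For every fixed instance $K_0$, it is Unique-Games-hard to distinguish instances with $\mathrm{opt}(K)\ge\mathrm{sdp}(K_0)-\eta$ from those with $\mathrm{opt}(K)\le\mathrm{opt}(K_0)+\eta$.*

*(b) Let $\Gamma(y)=\inf\{\mathrm{opt}(K):\mathrm{sdp}(K)\ge y\}$. A randomized polynomial-time algorithm finds, with high probability, a labeling of value at least $\Gamma(\mathrm{sdp}(K)-\eta)-\eta$.*

The sources state these results for one type and payoffs in $[-1,1]$. The range is a matter of scaling. To allow several types, use the single label set $\prod_\sigma D_\sigma$ and let each payoff read the components of its types. A typed instance is then a one-type instance with the same $\mathrm{opt}$ and $\mathrm{sdp}$. Conversely, splitting each variable into its components turns a one-type instance into a typed one. This preserves $\mathrm{opt}$, and it does not decrease $\mathrm{sdp}$, because vectors can be summed over the other components. Both statements follow.

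**Step 1: pricing instances and templates.** Call a finite set $S\subset[0,1]$ *$\eta$-fine* if
$$
\max_{s\in S}G(s,\theta)\ge e^{-\theta}-\eta\qquad\text{for all }\theta\in[0,\kappa].
$$
Such sets exist by uniform continuity.

Consider data (1) with finite price sets, and let $\hat f_i=f_i/w_i$. Its *encoding* $K$ has a variable for each product, with labels $(p,s)\in\mathcal P_i\times S$. The constraints are as follows, where $p'$ is the price in the label of $j$.

| Variables | Payoff | Weight |
|---|---|---|
| $(i,j)$ | $\hat f_i(p)\,G(s,\kappa z_j(p'))$ | $w_ia_{ij}/(\kappa W)$ |
| $(i,j)$ | $\hat f_i(p)\,G(s,\kappa(1-z_j(p')))$ | $w_ic_{ij}/(\kappa W)$ |
| $i$ | $\hat f_i(p)\,G(s,0)$ | $w_i(1-\kappa_i/\kappa)/W$ |

Since $G$ is affine in its second argument, a labeling has value $W^{-1}\sum_if_i(p_i)G(s_i,A_i(\mathbf p))$, which is at most $R(\mathbf p)/W$. Likewise, a vector solution has value $V/W$. For $\eta$-fine $S$, it follows that
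$$
Z_{\rm N}/W-\eta\le\mathrm{opt}(K)\le Z_{\rm N}/W,\qquad \mathrm{sdp}(K)\le Z_{\rm SDP}/W. \tag{EC.1}
$$

Now fix finitely many types, each with a finite price set and a normalized own revenue $\hat f$. The payoffs in the table, for all types and all pairs of distinct types, form a template. For substitutes we omit the second row.

Every instance of this template encodes a pricing instance in the class. Indeed, let $w_i$ be the total weight of the constraints whose first variable is $i$, so that $W=1$. Let $a_{ij}$ and $c_{ij}$ be $\kappa/w_i$ times the weights of the two kinds of constraint on $(i,j)$, or zero if $w_i=0$. Then $\kappa_i\le\kappa$, and the table returns the given weights. No product acts on itself, since binary constraints join distinct types.

**Step 2: hardness.** Choose an instance and a vector solution of value $V$ such that $Z_{\rm N}<(\rho+\varepsilon/2)V$. Restrict each price set to its endpoints and the prices used in labels. This keeps $V$ and does not increase $Z_{\rm N}$.

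Make each product its own type, and take an $\eta$-fine $S$ containing all values $s_\ell$ in use. With $y=V/W$, the encoding $K_0$ satisfies $\mathrm{sdp}(K_0)\ge y$ and $\mathrm{opt}(K_0)\le(\rho+\varepsilon/2)y$. By Theorem EC.1(a) and Step 1, it is Unique-Games-hard to distinguish pricing instances with
$$
Z_{\rm N}\ge y-\eta\qquad\text{from those with}\qquad Z_{\rm N}\le(\rho+\varepsilon/2)y+2\eta.
$$
The number $y>0$ does not depend on $\eta$. Taking $\eta$ small, and replacing zero weights by negligible positive ones, proves part (b).

**Step 3: the nominal algorithm.** Fix an integer $m\ge2$ and cover $[0,1]$ by $m$ closed cells of length $1/m$. The *signature* of product $i$ lists, for each cell, the maximum of $f_i(p)/w_i$ over prices with $z_i(p)$ in that cell. The entry is $-1$ if there is no such price. Signatures are easy to compute for intervals too, because $f_i$ is either monotone or has a single peak at $1/\beta_i$.

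Keeping only the endpoints and one maximizer per cell preserves the signature. Since signatures lie in $[-1,1]^m$, there is a fixed finite list of *representative* products, with finite price sets, that approximates every signature to within $1/m$ in each entry.

Replace each product by its representative, scaled by $w_i$, and keep $a_{ij}$ and $c_{ij}$. A price vector for either instance gives one for the other, by choosing the best price in the same cell. Each own revenue falls by at most $w_i/m$, and each $A_i$ changes by at most $\kappa/m$. The loss is thus at most $(1+\kappa)W/m$.

Next, color the products with $m$ colors so that the sum of $w_i(a_{ij}+c_{ij})$ over equally colored pairs is at most $\kappa W/m$. A random coloring meets this bound in expectation, so conditional expectations give such a coloring. Set these coefficients to zero. The revenue of any price vector changes by at most $\kappa W/m$.

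Use the pairs (representative, color) as types. The modified instance has an encoding in a fixed template. By Step 1 and the definition of $\rho$, every instance $K$ of this template satisfies $\mathrm{opt}(K)\ge\rho\,\mathrm{sdp}(K)-\eta$. Hence $\Gamma(y)\ge\rho y-\eta$, and Theorem EC.1(b) finds a labeling of value at least $\rho\,\mathrm{opt}(K)-3\eta$.

Mapping its prices back and using (EC.1), we obtain revenue at least
$$
\rho Z_{\rm N}-O\big(\eta+(1+\kappa)/m\big)W.
$$
By (2), suitable constants $\eta$ and $m$ make this at least $\rho'Z_{\rm N}$, where $\rho'=\rho-\varepsilon/2$. We may assume $\rho'>0$. Repetition makes the failure probability exponentially small.

**Step 4: the robust algorithm.** If $\mathcal U$ is given as a projection, work in the larger polytope. The case of a single point is Step 3. Otherwise, measure volumes and gradients in the affine hull of $\mathcal U$.

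Each function $\psi_{\mathbf p}(\mathbf u)=\ln R(\mathbf p,\mathbf u)$ is a log-sum-exp of affine functions, so it is convex. These functions have a common Lipschitz constant. Let $B\ge1$ bound its product with the diameter of $\mathcal U$. Then $\ln B$ can be taken polynomial in the input length. Put $\tau=\eta/B$, for a small constant $\eta>0$.

Run the ellipsoid method (Grötschel et al. 1988) from a ball containing $\mathcal U$. At a center outside $\mathcal U$, cut with a violated inequality. At a center $\mathbf u^k\in\mathcal U$, use Step 3 to find $\mathbf p^k$ with
$$
R(\mathbf p^k,\mathbf u^k)\ge\rho'\max_{\mathbf p}R(\mathbf p,\mathbf u^k)\ge\rho'Z_{\rm RR}.
$$
Then discard the half-space $\langle\nabla\psi_{\mathbf p^k}(\mathbf u^k),\mathbf u-\mathbf u^k\rangle\ge0$. If the gradient is zero, everything is discarded and we stop. Otherwise, stop when the ellipsoid has smaller volume than $\tau\mathcal U$. This takes polynomially many steps.

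Let $\mathbf p^1,\dots,\mathbf p^N$ be the vectors found, and let $\Psi=\max_k\psi_{\mathbf p^k}$. By convexity, $\Psi\ge\ln(\rho'Z_{\rm RR})$ at every discarded point of $\mathcal U$. For any $\mathbf u\in\mathcal U$, the set $(1-\tau)\mathbf u+\tau\mathcal U$ contains a discarded point, by its volume. Therefore $\Psi(\mathbf u)\ge\ln(\rho'Z_{\rm RR})-\eta$. Since $R$ is convex in $\mathbf u$, the minimax theorem gives
$$
\max_{\boldsymbol\pi}\min_{\mathbf u\in\mathcal U}\sum_{k=1}^N\pi_kR(\mathbf p^k,\mathbf u)=\min_{\mathbf u\in\mathcal U}e^{\Psi(\mathbf u)}\ge e^{-\eta}\rho'Z_{\rm RR},
$$
where $\boldsymbol\pi$ ranges over probability vectors.

It remains to compute $\boldsymbol\pi$. Requiring $\pi_k\ge\eta/N$ loses at most a factor $1-\eta$. On this restricted simplex, the function $\min_{\mathbf u}\ln\sum_k\pi_kR(\mathbf p^k,\mathbf u)$ is concave and $(N/\eta)$-Lipschitz in the $\ell_1$ norm. Evaluating it is a Lipschitz convex minimization over $\mathcal U$. The ellipsoid method therefore maximizes it to within $\eta$ in polynomial time. The resulting guarantee is $(1-\eta)e^{-2\eta}\rho'Z_{\rm RR}$, which proves part (a) for small $\eta$. $\square$

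### EC.1.2. Proof of Theorem 2

Let $L=\ln\kappa$ be large. Every $o(1)$ below depends only on $\kappa$.

**Lower bound.** Fix a vector solution of value $V$, and use the notation of Algorithm 1.

*Step 1: labels that are not good.* Suppose that prices $\hat p_i$ satisfy $z_i(\hat p_i)\le\zeta$, where $\kappa\zeta\ge1$. Independently for each $i$, charge $\hat p_i$ with probability $1/(\kappa\zeta)$ and $p_i^+$ otherwise. Then $A_i$ is independent of $p_i$ and has mean at most 1. Jensen's inequality gives
$$
\sum_if_i(\hat p_i)\le e\kappa\zeta\,Z_{\rm N}.
$$
With $\zeta=L^{-2}$, this shows that labels of depth at most $L^{-2}$ contribute at most $e\kappa L^{-2}Z_{\rm N}$ to (4). With $\zeta=1$, it shows that labels with $\bar A_{i\ell}>L$ contribute at most $W/\kappa\le eZ_{\rm N}$. Hence
$$
V\le\sum_iw_ib_i+o(\kappa/L)\,Z_{\rm N}. \tag{EC.2}
$$

*Step 2: correlations.* From now on, indices range over products with $b_i>0$. The other products have depth zero and add nothing to any $A_i$. Let $r_{ij}=\langle v_i,v_j\rangle/\sqrt{b_ib_j}$.

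If $a_{ij}>0$, then (3) gives $0\le\langle v_i,v_j\rangle\le b_j$, so $r_{ij}^2\le\langle v_i,v_j\rangle/b_i$. By the definition of good labels,
$$
\sum_ja_{ij}\langle v_i,v_j\rangle\le L^2\sum_{\ell\text{ good}}b_{i\ell}\bar A_{i\ell}\le L^3b_i.
$$
Thus $\sum_ja_{ij}r_{ij}^2\le L^3$, and
$$
\sum_{j:\ r_{ij}>L^{-2}}a_{ij}\le L^7. \tag{EC.3}
$$
Since $\langle v_i,v_0\rangle=b_i$, we also have
$$
\langle q_i,q_j\rangle=t^2r_{ij}-x_i-x_j+1,\qquad \|q_i\|^2\le t^2+1\le2L. \tag{EC.4}
$$

*Step 3: change of measure.* Let $\mathbb E_i$ denote expectation when $g$ is Gaussian with mean $q_i$ and identity covariance. For bounded $H$,
$$
\mathbb E[\lambda_iH(g)]=\kappa^{-1}e^{x_i}\,\mathbb E_iH(g).
$$
Under this law, for every $j$, including $j=i$, the variable $\ln\lambda_j$ is normal. Its variance is at most $2L$, and its mean is
$$
-L+x_j+\langle q_i,q_j\rangle-\tfrac12\|q_j\|^2\le-L+t+\tfrac12\|q_i\|^2\le-\tfrac12L^{3/4}.
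$$
Take $\theta=L^{-1/4}/4$. Since $\pi_j\le\lambda_j^\theta$,
$$
\mathbb E_i\pi_j\le\exp\big(-\tfrac12\theta L^{3/4}+\theta^2L\big)=e^{-\sqrt L/16}=:\eta. \tag{EC.5}
$$
In particular, the event $\lambda_i>1$ has probability at most $\eta$ under this law.

If $r_{ij}\le L^{-2}$, then (EC.4) gives the sharper estimate
$$
\mathbb E_i\pi_j\le\mathbb E_i\lambda_j=\kappa^{-1}e^{x_j+\langle q_i,q_j\rangle}=\kappa^{-1}e^{1-x_i+t^2r_{ij}}\le\kappa^{-1}e^{1-x_i+2/L}.
$$
Let $Y_i=\sum_ja_{ij}\pi_j$. Combining this estimate with (EC.3) and (EC.5),
$$
\mathbb E_iY_i\le e^{1-x_i+2/L}+L^7\eta=e^{1-x_i}+o(1).
$$

*Step 4: revenue.* Given $g$, prices are independent and $A_i$ has mean at most $Y_i$. By Jensen's inequality, the expected revenue of product $i$ is at least $w_i\mathbb E[\pi_ie^{-Y_i}]$. Moreover,
$$
\begin{aligned}
\mathbb E[\pi_ie^{-Y_i}]&\ge\kappa^{-1}e^{x_i}\,\mathbb E_i\big[\mathbf 1\{\lambda_i\le1\}e^{-Y_i}\big]\\
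&\ge\kappa^{-1}e^{x_i}\big(e^{-\mathbb E_iY_i}-\eta\big)\\
&\ge(1-o(1))\,\kappa^{-1}\exp(x_i-e^{1-x_i}).
\end{aligned}
$$
The last step uses $\exp(-e^{1-x_i})\ge e^{-e}$.

For $x>0$ we have $x-e^{1-x}\ge2\ln x$. Indeed, the difference vanishes at 1 and has derivative $(x+xe^{1-x}-2)/x$. The numerator vanishes at 1 and is increasing, because its derivative is $1+(1-x)e^{1-x}\ge1-1/e$.

Hence $\exp(x_i-e^{1-x_i})\ge x_i^2=t^2b_i$, and
$$
Z_{\rm N}\ge(2-o(1))\frac L\kappa\sum_iw_ib_i.
$$
With (EC.2), this gives $\rho\ge(2-o(1))L/\kappa$.

**Upper bound.** Put $r=1/(2L)$, take $n$ large, and let $\nu=n^{-1/4}$. Let $X,Y\in\{-1,1\}^n$ have independent coordinate pairs, uniform marginals, and $\mathbb E X_kY_k=-r$.

Create a two-price product for each $x\in\{-1,1\}^n$. Its own revenue is $2^{-n}$ at the low price and 0 at the high price. Set
$$
a_{xy}=\kappa\Pr(Y=y\mid X=x)\quad\text{if }\ |\langle x,y\rangle/n+r|\le\nu,
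$$
and $a_{xy}=0$ otherwise. Then $a_{xx}=0$ and the exposure is at most $\kappa$. By Chebyshev's inequality, the omitted conditional probability is at most $\nu^2$ for each $x$.

*The relaxation.* Define $\delta$ by $\delta/(1-\delta)=r+\nu$. With $v_0$ orthogonal to $\mathbb R^n$, let
$$
v_x=\delta v_0+\sqrt{\delta(1-\delta)/n}\;x.
$$
Assign $v_x$ to the label (low price, 1), and $v_0-v_x$ to the label (high price, 0). We have $\|v_x\|^2=\langle v_x,v_0\rangle=\delta$. Whenever $a_{xy}>0$,
$$
\langle v_x,v_y\rangle=\delta(1-\delta)\big(r+\nu+\langle x,y\rangle/n\big)\in[0,2\delta\nu].
$$
Since $\delta,\nu\le1/2$, all constraints (3) hold. The value is at least $\delta(1-2\kappa\nu)$, which tends to $1/(2L+1)$ as $n\to\infty$.

*Actual prices.* Let $\mu$ be uniform measure on the cube. Theorem 3.4 of Mossel et al. (2006), applied to $X$ and $-Y$, states that if $\mu(B)=e^{-a^2/2}$ and $\mu(T)=e^{-b^2/2}$ with $a,b\ge0$, then
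$$
\Pr(X\in B,\,Y\in T)\ge\exp\Big(-\frac{a^2+2rab+b^2}{2(1-r^2)}\Big).
$$
If both measures are at least $1/(\kappa L)$, then $a^2,b^2\le2\ln(\kappa L)$. In that case
$$
\Pr(X\in B,\,Y\in T)\ge e^{-C}\mu(B)\mu(T),\qquad C=\frac{2r\ln(\kappa L)}{1-r}=1+o(1). \tag{EC.6}
$$

Let $T$ be the set of products at their low price, and let $N(x)=\Pr(Y\in T\mid X=x)$. Revenue is at most
$$
e^{\kappa\nu^2}\,\mathbb E\big[\mathbf 1_T(X)e^{-\kappa N(X)}\big].
$$
If $\mu(T)<1/(\kappa L)$, the expectation is below $1/(\kappa L)$. Otherwise, (EC.6) forces the set $B=\{x:N(x)<e^{-C}\mu(T)\}$ to have measure below $1/(\kappa L)$. In both cases the expectation is at most
$$
\frac1{\kappa L}+\mu(T)\exp\big(-\kappa e^{-C}\mu(T)\big)\le\frac1{\kappa L}+\frac{e^{C-1}}\kappa=\frac{1+o(1)}\kappa.
$$
Letting $n\to\infty$ with $\kappa$ fixed gives $\rho\le(2+o(1))L/\kappa$. $\square$

### EC.1.3. Proof of Theorem 3

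Write $\xi_j=1-2z_j\in[-1,1]$ and $d_{ij}=a_{ij}-c_{ij}$. Then
$$
A_i=\frac{\kappa_i}2-\frac12\sum_jd_{ij}\xi_j.
$$

**Lower bound.** Given a vector solution, define
$$
y_j=\sum_\ell\xi_j(p_\ell)v_{j\ell},\qquad m_i=\sum_jd_{ij}y_j,\qquad \theta_{i\ell}=\langle v_{i\ell},m_i\rangle/b_{i\ell}.
$$
Then $\|y_j\|\le1$ and $\bar A_{i\ell}=(\kappa_i-\theta_{i\ell})/2$, so $\theta_{i\ell}\le\kappa$. Bessel's inequality gives $\sum_\ell b_{i\ell}\theta_{i\ell}^2\le\|m_i\|^2$.

The function $e^{\theta/2}/\theta^2$ increases on $[4,\infty)$. Treating $\theta\le4$ and $\theta\ge4$ separately, we get $e^{\theta/2}\le(16+\theta^2)e^{\kappa/2}/\kappa^2$ for all $\theta\le\kappa$. By (4),
$$
V\le\frac{e^{\kappa/2}}{\kappa^2}\sum_iw_ie^{-\kappa_i/2}\big(16+\|m_i\|^2\big). \tag{EC.7}
$$

Extend the $y_j$ to unit vectors $\hat y_j$ by adding mutually orthogonal new components. Let $\sigma_j=\operatorname{sign}\langle g,\hat y_j\rangle$, with $g$ standard Gaussian. Then $\mathbb E\sigma_j\sigma_k=(2/\pi)\arcsin\langle\hat y_j,\hat y_k\rangle$. The power series of $\arcsin$ has nonnegative coefficients, and entrywise powers of a Gram matrix are positive semidefinite. As in Nesterov (1998), it follows that
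$$
\mathbb E\Big(\sum_jd_{ij}\sigma_j\Big)^2\ge\frac2\pi\Big\|\sum_jd_{ij}\hat y_j\Big\|^2\ge\frac2\pi\|m_i\|^2.
$$

Given $g$, choose prices independently. With probability $1/4$, charge an own-best price. Otherwise, mix the two extreme prices so that the overall conditional mean of $\xi_j$ is $\sigma_j/2$. This is possible because $1/2+1/4\le3/4$.

By Jensen's inequality, product $i$ earns in expectation at least
$$
\frac{w_i}4e^{-\kappa_i/2}\,\mathbb E\exp\Big(\frac14\sum_jd_{ij}\sigma_j\Big)\ge\frac{w_i}4e^{-\kappa_i/2}\Big(1+\frac{\|m_i\|^2}{16\pi}\Big).
$$
Here we used the symmetry of $\boldsymbol\sigma$ and $\cosh x\ge1+x^2/2$. Comparing with (EC.7) gives $\rho\ge\kappa^2e^{-\kappa/2}/(64\pi)$.

**Upper bound.** Let $n=\lceil\kappa^2\rceil$. Take $n$ two-price products with zero own revenue and no cross-price effects acting on them. For each $\sigma\in\{-1,1\}^n$, add a product with constant own revenue $2^{-n}$ and
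$$
A_\sigma=\frac\kappa{2n}\sum_{j=1}^n(1-\sigma_j\xi_j).
$$
Every price vector earns $e^{-\kappa/2}\cosh^n(\kappa/(2n))\le e^{1/8}e^{-\kappa/2}$.

Take orthonormal vectors $v_0,e_1,\dots,e_n$. For product $j$, assign $(v_0\pm e_j)/2$ to the price with $\xi_j=\pm1$. For product $\sigma$, assign
$$
v_\sigma=\frac{v_0+\sum_j\sigma_je_j}{n+1}
$$
to a label with $s=1$, and $v_0-v_\sigma$ to a label with $s=0$.

We have $\|v_\sigma\|^2=\langle v_\sigma,v_0\rangle=1/(n+1)$. The inner products of $v_\sigma$ with $(v_0+\sigma_je_j)/2$ and $(v_0-\sigma_je_j)/2$ are $1/(n+1)$ and 0. Thus (3) holds, and the first label has $\bar A=0$. The value is $1/(n+1)$, so
$$
\rho\le e^{1/8}(\kappa^2+2)e^{-\kappa/2}\le2\kappa^2e^{-\kappa/2}.\qquad\square
$$

### EC.1.4. Proof of Theorem 4

Assume $\kappa\le1/2$.

**Lower bound.** Consider the function
$$
H(\mathbf p)=\sum_i\big[(1-\kappa)(w_i-f_i(p_i))+w_iA_i(\mathbf p)\big].
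$$
It is a sum of functions of single prices. Let $\mathbf p^*$ minimize it. For $0\le f\le w$ and $0\le A\le\kappa$,
$$
fe^{-A}\le f(1-A)+w\kappa^2/2\le w-(1-\kappa)(w-f)-wA+w\kappa^2/2.
$$
Apply this to (4), and note that $\sum_\ell b_{i\ell}\bar A_{i\ell}=\sum_{j,\ell'}b_{j\ell'}h_{ij}(p_{\ell'})$. The subtracted terms add up to the mean of $H$ when prices are drawn with marginals $b$. Therefore
$$
V\le(1+\kappa^2/2)W-H(\mathbf p^*).
$$

Comparison with own-best prices gives $H(\mathbf p^*)\le\kappa W$. Hence $\sum_i(w_i-f_i(p_i^*))\le2\kappa W$, and
$$
R(\mathbf p^*)\ge\sum_i\big[f_i(p_i^*)-w_iA_i(\mathbf p^*)\big]\ge W-H(\mathbf p^*)-2\kappa^2W.
$$
By (2), $V\le Z_{\rm N}+\tfrac52\kappa^2W\le(1+5\kappa^2)Z_{\rm N}$. Thus $\rho\ge1-5\kappa^2$.

**Upper bound.** It suffices to give an instance with substitutes. Let $r=e^{-\kappa/4}$ and $\omega=2r^2-1>0$.

Take three two-price products, with own revenue 1 at the low price and 0 at the high price, and with $a_{ij}=\kappa/2$ between any two. Give each a partner product with constant own revenue $M=\omega/(1-e^{-\kappa})$. The partner of $i$ has $A=\kappa z_i$ and affects no other product.

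If $k$ of the three prices are low, revenue is $3M+k(r^{2(k-1)}-\omega)$. Checking $k=0,1,2,3$ gives
$$
Z_{\rm N}=3M+2(1-r^2)=\Theta(1/\kappa).
$$

Choose unit vectors $e_1,e_2,e_3$, orthogonal to $v_0$, with pairwise inner products $-1/2$. For product $i$, assign $(v_0+e_i)/2$ to (low price, $r$) and $(v_0-e_i)/2$ to (high price, 0). Its partner uses the same two vectors, with $s=e^{-\kappa}$ and $s=1$ respectively.

The constraints (3) hold. Each of the three low-price labels has $b=1/2$ and $\bar A=\kappa/4$, and each partner contributes $M-\omega/2$. Therefore
$$
V=3M+\tfrac32(r-\omega)=Z_{\rm N}+(1-r)\big(r-\tfrac12\big).
$$
The last term is positive and of order $\kappa$, so $\rho\le1-\Omega(\kappa^2)$.

Finally, the classes grow with $\kappa$, so $\rho$ is nonincreasing. Hence $\rho<1$ for every $\kappa>0$. $\square$
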